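# Replicable Reinforcement Learning Without Shared Names

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable learner returns the same policy, with high probability, in two runs that share a random seed. The most sample-efficient replicable learners also share something else: a numbering of the states and actions, which tells both runs which random bits to use where. We ask what replicability costs when each run numbers the environment in its own way. For $S$ states, $A$ actions and a fixed horizon, we determine the answer up to logarithmic factors. In units of $1/(\rho\varepsilon)^2$, the sample complexity is $S^2A^2$ with a generative model, $S^3A^2$ with episodes, and $S^2A^2(S+A)$ with parallel sampling. With shared names, $S^2A$ is known to suffice in all three settings. Without them, exploration is provably more expensive than access to a simulator.

## 1 Introduction

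Eaton, Hussing, Kearns and Sorrell (2023) brought the replicability framework of Impagliazzo et al. (2022) to reinforcement learning (RL). Their algorithm rPVI uses about $S^3A^3$ transitions under parallel sampling, and their algorithm RepRMAX uses about $S^7A^7$ in the episodic setting. Hopkins et al. (2025) later obtained $S^2A$ in both settings.

This improvement relies on a resource that the original algorithms do not need. RepRMAX compares all visit counts with a single random threshold. The analyses of both original algorithms are union bounds, so they remain valid if all queries in a round use one rounding offset. With uniform tie-breaking and a uniform initial policy, neither algorithm depends on what the states and actions are called. The newer algorithms use correlated sampling over vectors of actions, which requires both runs to agree on which state is first, which is second, and so on.

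Independent experimenters may have no such agreement. They may number states in order of discovery, obtain them by clustering readings from different sensors, or receive the legal moves in an arbitrary order. We therefore ask: *how many samples does replicable RL need when the runs share a seed but no names?*

The table gives the answer, omitting the dependence on accuracy, replicability and horizon.

| Access | Shared names (Hopkins et al.) | Eaton et al. (discounted) | No shared names (this paper) |
|---|---|---|---|
| Generative model | $\tilde O(S^2A)$ | $\tilde O(S^3A^3)$ | $\tilde\Theta(S^2A^2)$ |
| Episodes | $\tilde O(S^2A)$ | $\tilde O(S^7A^7)$ | $\tilde\Theta(S^3A^2)$ |
| Parallel sampling | $\tilde\Theta(S^2A)$ | $\tilde O(S^3A^3)$ | $\tilde\Theta(S^2A^2(S+A))$ |

The paper makes two contributions.

- **Algorithms.** We attain all three rates. Under parallel sampling, we beat the union bound by letting a ferromagnetic spin system decide which states use which rounding offset.
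- **Lower bounds.** We match all three rates, with no logarithmic loss on the lower side and no restriction on adaptivity.

In particular, the cubic dependence of rPVI is necessary in $S$ and in $A$ separately, but it can be improved by a factor of $\min(S,A)$ when both are large.

## 2 Preliminaries

### 2.1 Reinforcement learning

An MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $H\ge2$, transition kernel $P$, initial distribution $\mu$, and known rewards $R(s,a)\in[0,1/H]$. A policy $\pi=(\pi_h(a\mid s))_{h\le H}$ has expected return $J(\pi)\in[0,1]$ and state distribution $d^\pi_h$ at step $h$. Policies may be stochastic, since identical unnamed actions cannot be told apart. A learner is *$(\varepsilon,\delta)$-accurate* if, on every MDP, its policy is $\varepsilon$-optimal with probability at least $1-\delta$.

**Generative setting.** The learner adaptively chooses pairs $(s,a)$ and receives draws from $P(\cdot\mid s,a)$. We count draws.

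**Parallel sampling setting.** A call returns one independent draw for every pair (Kearns and Singh, 1998). Each call counts as $SA$ samples.

**Episodic setting.** The learner acts in episodes of length $H$ started from $\mu$. We count episodes.

All sample bounds are hard caps.

### 2.2 Replicability

An algorithm is *$\rho$-replicable* if, in every environment, two runs with the same seed $r$ and independent data disagree with probability at most $\rho$. We also allow each run private coins. Moving these into the seed at most doubles $\rho$, as one sees by comparing both runs with a third that has fresh private coins.

We use four standard facts.

- **Correlated sampling** (Angel and Spinka, 2019, Proposition 4 and the remark after it). Fix a $\sigma$-finite measure. There is a randomized map from probability densities to points that samples each density correctly. Given the same randomness, two densities yield different points with probability at most twice their total variation distance.
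- **Concentration** (see Ledoux, 2001). If $X$ has density $e^{-V}$ with $\nabla^2V\succeq cI$, and $F$ is 1-Lipschitz, then $\Pr[|F(X)-\mathbb EF(X)|>t]\le2e^{-ct^2/2}$.
- **Gaussian isoperimetry** (see Ledoux, 2001). Under $N(x,\tau^2I)$, the $t\tau$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$. Here $\Phi$ is the standard normal distribution function.
- **FKG inequality** (Fortuin et al., 1971). Consider a law on $\{0,1\}^S$ proportional to $\exp(\sum_{s<t}K_{st}b_sb_t+\sum_sf_sb_s)$ with all $K_{st}\ge0$. Under this law, any two increasing functions have nonnegative covariance.

Throughout, $\Lambda=\lceil C_0\log(SAH/\rho\varepsilon\delta)\rceil$ for a large constant $C_0$. The letters $C$ and $c$ denote positive absolute constants that do not depend on $C_0$. A probability is *negligible* if it is at most $(\Lambda SAH/\rho\varepsilon\delta)^Ce^{-\Lambda}$. Subroutines keep the same $\Lambda$ when called with $\rho/H$ or $\rho/2H$ in place of $\rho$.

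## 3 Name-free replicable reinforcement learning

A *renaming* $g$ permutes the states and, separately within each state, the actions. It acts on MDPs and on policies. We require two runs to agree once their policies are translated back to the underlying environment.

**Definition 3.1 (Name-free replicability).** A learner $\mathcal A$ is *name-free $\rho$-replicable* if, for every $\mathcal M$ and all renamings $g_1,g_2$,
$$\Pr\big[g_1^{-1}\mathcal A(g_1\mathcal M;r)\ne g_2^{-1}\mathcal A(g_2\mathcal M;r)\big]\le\rho .$$

Call $\mathcal A$ *equivariant* if, for every fixed seed $r$, the output $\mathcal A(g\mathcal M;r)$ has the same law as $g\mathcal A(\mathcal M;r)$. An equivariant $\rho$-replicable learner satisfies Definition 3.1. Conversely, a learner satisfying Definition 3.1 becomes equivariant, and stays $\rho$-replicable, if it first applies a private uniformly random renaming and undoes it at the end. We may therefore study equivariant learners and compare runs under the same names.

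**Theorem 3.2 (Main result).** Let $\rho,\varepsilon,\delta\in(0,1/2)$ and
$$N=\frac{S^2A^2}{\rho^2\varepsilon^2}\times\begin{cases}1&\text{in the generative setting},\\ S&\text{in the episodic setting},\\ S+A&\text{under parallel sampling}.\end{cases}$$

1. There is a name-free $\rho$-replicable, $(\varepsilon,\delta)$-accurate learner with sample complexity $N\cdot\mathrm{poly}(H,\Lambda)$.
2. If $S\ge C$, $A\ge2$ and $\rho,\varepsilon,\delta\le c$, then every such learner has sample complexity at least $cN$.

Section 4 proves the first part and Section 5 proves the second.

## 4 Algorithms

All three algorithms use phased value iteration, as rPVI does. Set $V_{H+1}=0$. For $h=H,\dots,1$, use fresh samples and a fresh part of the seed to compute an estimate $\tilde q_h$ of
$$q_h(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}V_{h+1}(s').$$
Let $Q_h$ be $R+\tilde q_h$ clipped to $[0,(H-h+1)/H]$. Let $V_h(s)=\max_aQ_h(s,a)$, and let $\pi_h(\cdot\mid s)$ be uniform on the maximizers.

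If each phase is equivariant and $(\rho/H)$-replicable, then the whole algorithm is equivariant and $\rho$-replicable. For accuracy, suppose $|\tilde q_h(s,a)-q_h(s,a)|\le e_h(s)$. Then
$$V_h^*-V_h\le e_h+P^{\pi^*_h}(V^*_{h+1}-V_{h+1}),\qquad V_h-V_h^\pi\le e_h+P^{\pi_h}(V_{h+1}-V^\pi_{h+1}).$$
Unrolling both inequalities gives
$$J(\pi^*)-J(\pi)\le2\max_{\pi'}\sum_{h,s}d_h^{\pi'}(s)e_h(s).\tag{1}$$
It remains to implement one phase, that is, to estimate means $q(s,a)$ from independent samples in $[0,1]$.

### 4.1 Name-free phased value iteration

We begin with parallel sampling.

**Theorem 4.1.** There is an equivariant $\rho$-replicable procedure that uses
$$m=O\!\left(\Lambda^{17}\,\frac{S^2A+SA^2}{\rho^2\alpha^2}\right)$$
samples of each pair and, except with negligible probability, estimates every $q(s,a)$ to within $\alpha$.

Using it with $\alpha=\varepsilon/2H$ and replicability $\rho/H$ in (1) gives the parallel upper bound of Theorem 3.2.

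A single rounding grid typically passes within $\alpha/(SA)$ of some mean, which is why rPVI takes about $S^2A^2$ samples per pair. One state on its own could choose a grid at distance about $\alpha/A$ from all of its means. We therefore offer every state the same short list of grid offsets and let it reject those that are too close. The difficulty is to make the rejections replicable. We do this by having similar states decide together.

Set
$$\lambda=\frac1{16\Lambda},\quad\beta=8\Lambda,\quad D=\frac{24\Lambda A}{\lambda^2},\quad\eta=\frac{\rho}{\Lambda^5\sqrt{S+S^2/A}},\quad\sigma=\frac\eta D,\quad m=\left\lceil\frac{2\Lambda}{\sigma^2\alpha^2}\right\rceil .$$
Let $X_{s,a}$ be the empirical mean of pair $(s,a)$ divided by $\alpha$, plus private $N(0,\sigma^2)$ noise.

**Profiles.** The *profile* $\varphi_s\in[0,1]^D$ records which offsets $j/D$ are close to a value of state $s$:
$$\varphi_s(j)=\max_a\big(1-D\cdot\mathrm{dist}(X_{s,a},\,j/D+\mathbb Z)\big)_+,\qquad 0\le j<D.$$
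It does not depend on the names of the actions, and $\|\varphi_s\|_1\le A$.

Let $L_i=2^{-i}\sqrt A$ for $i=0,\dots,I$, where $I$ is the least index with $\Lambda L_I^2\le1/16$. Then $I+1\le\Lambda$ and $L_I^2>1/(64\Lambda)$. At scale $i$, we average the profiles of similar states:
$$K^i_{st}=e^{-\|\varphi_s-\varphi_t\|^2/2L_i^2},\qquad Z^i_s=\sum_tK^i_{st},\qquad\nu^i_{st}=\frac{K^i_{st}}{Z_s^i},\qquad\varphi_s^i=\sum_t\nu^i_{st}\varphi_t .$$
Note that $1\le Z^i_s\le S$. Put $y_s^i=\varphi^i_s-\varphi_s^{i-1}$, with $\varphi_s^{-1}=0$.

The distribution $\nu_s^i$ has entropy at most $\log S$, and $-\log\nu^i_{st}\ge\|\varphi_s-\varphi_t\|^2/2L_i^2$. By Jensen's inequality,
$$\|\varphi_s^i-\varphi_s\|^2\le2L_i^2\log S\le\Lambda L_i^2.\tag{2}$$
Hence $\|y_s^i\|^2\le9\Lambda L_i^2$ for $i\ge1$. The same bound holds for $i=0$, because $\|y_s^0\|^2\le A$. For uniformly random $j$, Markov's inequality now gives
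$$\Pr_j[y_s^i(j)>\lambda]\le\frac{3L_i^2}{8A}=\frac38\,4^{-i}.\tag{3}$$

**Flags.** The next subroutine flags the states with large $y^i_s(j)$. Fix a map $\psi:\mathbb R^D\to\ell_2$ with $\langle\psi(x),\psi(x')\rangle=e^{-\|x-x'\|^2/2L_i^2}$, which exists because the Gaussian kernel is positive definite. We drop the superscript $i$ and write $\psi_s=\psi(\varphi_s)$ and $y_s=y^i_s(j)$.

> **Algorithm 1: Flag$(i,j)$**
>
> 1. Draw a shared $\theta$ uniformly from $[2\lambda,3\lambda]$. Set $f_s=\frac2\lambda Z_s(y_s-\theta)$.
> 2. Let $G$ be the law on $\{0,1\}^S$ proportional to $e^{\beta E(b)}$, where $E(b)=\sum_{s<t}K_{st}b_sb_t+\sum_sf_sb_s$.
> 3. Let $\mathcal P$ be the joint law of $b\sim G$ and $W=\sqrt\beta\sum_sb_s\psi_s+\xi$, where $\xi$ is a sequence of independent standard Gaussians.
> 4. Draw $W$ from its marginal law by correlated sampling.
> 5. Return $\hat b_s(W)=\mathbf 1\big[\sqrt\beta\langle W,\psi_s\rangle+\beta(f_s-\tfrac12)>0\big]$ for every $s$.

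The marginal law of $W$ is a finite mixture of $\ell_2$-shifts of the law of $\xi$. It therefore has a density with respect to that fixed measure, and the series $\langle W,\psi_s\rangle$ converge almost surely. Permuting the states does not change this density. So step 4 uses no names, and Flag is equivariant.

**Lemma 4.2.**

- (a) For any data and any $j$, except with negligible probability, Flag returns $0$ for all states with $y_s\le\lambda$ and $1$ for all states with $y_s\ge4\lambda$.
- (b) If $j$ is shared and uniformly random, two runs of Flag on independent data disagree with probability $O(\rho\Lambda^{-5/2})$.

*Proof sketch.* The full proof is in Appendix A. The vector $b$ can be recovered from $W$, so it suffices to show that $\mathcal P$ is stable across runs. Estimation noise matters more at finer scales, by a factor of $1/L_i^2$ in squared distance. By (3), however, only an $L_i^2/A$ fraction of the states can be flagged at scale $i$. The FKG inequality lets us charge the noise to those states alone, and the factors of $L_i^2$ cancel.

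> **Algorithm 2: Name-free rounding**
>
> 1. Draw $2\Lambda$ shared offsets independently and uniformly from $\{0,\dots,D-1\}$.
> 2. Run Flag$(i,j)$ for every scale $i$ and every drawn offset $j$, with fresh shared randomness each time.
> 3. Let $j_s$ be the first offset at which $s$ is flagged at no scale, or $0$ if there is none.
> 4. Return $\tilde q(s,a)=\alpha\big(j_s/D+\lfloor X_{s,a}-j_s/D\rfloor+\tfrac12\big)$.

*Proof of Theorem 4.1.* The algorithm is equivariant, and the bound on $m$ follows from the choice of parameters. We discard negligible events throughout.

Hoeffding's inequality and the Gaussian tail bound give
$$|X_{s,a}-q(s,a)/\alpha|\le C\sigma\sqrt\Lambda<\frac1{4D}.$$
This implies accuracy, whichever offsets are chosen.

There are at most $2\Lambda^2$ calls to Flag. By Lemma 4.2(b), two runs agree on all flags, and hence on all $j_s$, except with probability $O(\rho\Lambda^{-1/2})\le\rho/2$.

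By (3), each drawn offset satisfies $y^i_s(j)\le\lambda$ at all scales with probability at least $1/2$. By Lemma 4.2(a), every state therefore finds an unflagged offset. For that offset, Lemma 4.2(a) and (2) give
$$\varphi_s(j_s)\le\tfrac14+\sum_{i=0}^Iy_s^i(j_s)\le\tfrac14+4\lambda\Lambda=\tfrac12 .$$
So every $X_{s,a}$ is at distance at least $1/(2D)$ from the grid $j_s/D+\mathbb Z$. The two runs' values of $X_{s,a}$ differ by less than $1/(2D)$, so they round identically. ∎

### 4.2 Name-free RL with exploration

An adaptive learner can keep a single offset and spend its samples on the means that lie near the grid. This idea comes from the adaptive coin algorithms of Hopkins et al. (2024). We need a version with an accuracy $\alpha_s\in(0,1]$ for each state, where $1/\alpha_s$ is polynomially bounded in the parameters.

Draw one shared $\theta$ uniformly from $[0,1]$, and give state $s$ the grid $\alpha_s(\theta+\mathbb Z)$. A pair with $k$ samples is *open* if $k<\Lambda/\alpha_s^2$ or if its empirical mean is within $\sqrt{\Lambda/k}$ of the grid. While the budget lasts, sample an available open pair with the fewest samples, breaking ties with private coins. Finally, round each empirical mean down to its grid.

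**Lemma 4.3 (Sequential rounding).** Let $B=320\Lambda(SA/\rho)^2$. Suppose that each state has a budget of $B/\alpha_s^2$ samples, or that all $\alpha_s$ equal $\alpha$ and the total budget is $B/\alpha^2$. Then the procedure is equivariant and $\rho$-replicable. Except with negligible probability, its error at state $s$ is at most $2\alpha_s$.

*Proof.* Equivariance holds by construction. Except with negligible probability, every $k$-sample mean is within $\sqrt{\Lambda/k}$ of its expectation. Every pair gets at least $\Lambda/\alpha_s^2$ samples, which gives the error bound.

The margin $u_{s,a}=\mathrm{dist}(q(s,a)/\alpha_s-\theta,\mathbb Z)$ is uniform on $[0,1/2]$, and the pair closes within $5\Lambda/(\alpha_su_{s,a})^2$ samples. Let $u_0=\rho/(8SA)$. Some margin is below $u_0$ with probability at most $\rho/4$. Also $\mathbb E[u_{s,a}^{-2}\mathbf 1(u_{s,a}\ge u_0)]\le2/u_0$. By Markov's inequality, $\sum_{s,a} u_{s,a}^{-2}\le64(SA/\rho)^2$ with probability at least $1-\rho/2$ over $\theta$. For such $\theta$, all pairs close within budget, and both runs return the rounded true means. ∎

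Taking $\alpha=\varepsilon/4H$ and replicability $\rho/H$ gives the generative upper bound of Theorem 3.2.

In episodes we must also reach the states. Following Hopkins et al. (2025), we repeat a non-replicable explorer many times and sort states by how often it visits them. Our explorer uses the stage schedule of Zhang, Zhou and Ji (2020). Let $w(n)=\min(1,\sqrt{A/n})$, with $w(0)=1$.

**Lemma 4.4 (Exploration).** Fix a step $h$ and let $\zeta=\varepsilon/32H$. There is an equivariant procedure, using no shared randomness, that chooses the actions before step $h$ in $K=O(\Lambda^2H^3SA/\zeta^2)$ episodes. Its visit counts $n(s)$ at step $h$ satisfy
$$\sum_sd_h^\pi(s)\,\mathbb E\,w(n(s))\le\zeta\qquad\text{for every policy }\pi.$$

*Proof.* For $j<h$, keep a table $U_j(s,a)$, initially $1$, and let $U_j(s)=\max_aU_j(s,a)$. Let $U_h(s)=w(n(s))$ for the current counts. Act greedily, break ties with private coins, and update tables and counts between episodes.

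Divide the visits to each $(j,s,a)$ into stages of lengths $k_1=H$ and $k_{i+1}=\lfloor(1+1/H)k_i\rfloor$. At each visit, record $U_{j+1}(s_{j+1})$. When stage $i$ ends, replace $U_j(s,a)$ by the average of that stage's records plus $\sqrt{\Lambda/k_i}$, if this is smaller.

No entry ever increases. So the conditional mean of each record is at least $\mathbb E_{s'\sim P(\cdot\mid s,a)}U_{j+1}(s')$, evaluated at the final table. By Azuma's inequality, except with negligible probability the final tables satisfy $U_j(s,a)\ge\mathbb E_{s'}U_{j+1}(s')$. They then satisfy
$$\mathbb E_{s\sim\mu}U_1(s)\ge\sum_sd^\pi_h(s)w(n(s)).$$
Let $\Sigma_j$ be the sum over episodes of the value that $U_j(s_j)$ had during the episode. By monotonicity, the expectation of the left side above is at most $\mathbb E\Sigma_1/K$.

To bound $\Sigma_j$, charge each visit in stage $i+1$ to the records of stage $i$. Each record receives weight at most $1+1/H$, and the bonuses add at most $2\sqrt{\Lambda k_i}$ per completed stage. Each pair has $O(H\Lambda)$ stages, so Cauchy–Schwarz gives
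$$\Sigma_j\le HSA+(1+1/H)\Sigma_{j+1}+O\big(\Lambda\sqrt{HSAK}\big).$$
Also $\Sigma_h\le S+2\sqrt{SAK}$. Hence $\Sigma_1=O(H^2SA+\Lambda\sqrt{H^3SAK})$, which is at most $\zeta K/2$ for a suitable constant in $K$. ∎

**Theorem 4.5.** There is a name-free $\rho$-replicable, $(\varepsilon,\delta)$-accurate learner that uses $O(\Lambda^4H^8S^3A^2/\rho^2\varepsilon^2)$ episodes.

*Proof.* We describe phase $h$. Let $\rho'=\rho/2H$ and $T=\lceil C\Lambda^2S^2A/\rho'^2\rceil$. For $t=1,\dots,\Lambda$, let $p_t(s)$ be the probability that the explorer ends with $n(s)\ge4^tA$. Note that $p_\Lambda(s)=0$.

Estimate these probabilities by frequencies $\hat p_t(s)$ over $T$ independent executions of the explorer. Draw a shared threshold uniformly from $[1/3,2/3]$. Let $t(s)$ be the largest $t$ for which $\hat p_t(s)$ reaches the threshold, or $0$ if there is none, and set $\alpha_s=2^{-t(s)}$. Two runs disagree on some $t(s)$ with probability at most
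$$3\sum_{s,t}\mathbb E|\hat p_t(s)-\hat p'_t(s)|\le3S\Lambda/\sqrt T\le\rho'.$$
Except with negligible probability, all frequencies are accurate to $1/12$. Then $p_{t(s)+1}(s)\le3/4$, and $p_{t(s)}(s)\ge1/4$ whenever $t(s)\ge1$.

For states with $t(s)=0$, return $\tilde q=0$. For the others, execute the explorer $T$ more times and let sequential rounding, with parameter $\rho'$, choose the actions at step $h$. When it requests no sample, act uniformly. Except with negligible probability, each such state is visited at least $A/\alpha_s^2$ times in at least $T/8$ executions. This supplies the budget required by Lemma 4.3. The phase is therefore equivariant and, up to negligible terms, $(\rho'+\rho'/2)$-replicable, so it is $(\rho/H)$-replicable. Its error is at most $e_h(s)=2\alpha_s$.

Finally, $p_{t(s)+1}(s)\le3/4$ implies $\mathbb Ew(n(s))\ge\alpha_s/8$. By Lemma 4.4 and (1), the loss is at most $32H\zeta=\varepsilon$. The total number of episodes is $2HTK$. ∎

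### 4.3 Limitations

We have not optimized the powers of $H$ or $\Lambda$. The generative and episodic learners use polynomially many arithmetic operations. Theorem 4.1 concerns samples only: Flag samples exactly from an exponentially large mixture, and we do not know an efficient implementation.

## 5 Lower bounds

An equivariant learner can treat two pairs differently only if their statistics let it tell them apart. We build MDPs in which a chain of barely detectable renamings leads from good actions to bad ones. Every good policy must break one link of this chain.

**The instances.** There are $S'=S-2$ decision states with reward $0$, and $\mu$ is uniform on them. There are two absorbing states, a good one with reward $1/H$ and a bad one with reward $0$. A decision pair $(s,a)$ has a *phase* $u_{s,a}\in\mathbb R$. It leads to the good state with probability
$$\tfrac12+10\varepsilon\cos(2\pi u_{s,a}),$$
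and otherwise to the bad state. We take $\varepsilon\le1/40$. Changing a phase by $\Delta$ then changes the law of one transition by at most $C\varepsilon^2\Delta^2$ in KL divergence.

Only the first-step rule $y=\pi_1$ on the decision states affects the return, so we treat $y$ as the output. Since $H\ge2$, a rule whose expected cosine is at least $1/4$ below the optimum is not $\varepsilon$-optimal.

**Lemma 5.1.** Let $\mathcal A$ be equivariant, $\rho$-replicable and $(\varepsilon,\delta)$-accurate, with $\rho,\delta\le c$. Let $(\mathcal M_x)_{x\in\mathbb R^d}$ be a family of instances, $\gamma=N(x^0,\tau^2I)$ a prior, $Y$ a set of rules, and $k\ge\log2$. Assume the following.

1. For every seed, the output laws on $\mathcal M_x$ and $\mathcal M_{x'}$ are within $\Gamma\|x-x'\|$ in total variation.
2. With probability at least $0.9$ over $x\sim\gamma$, all $\varepsilon$-optimal rules for $\mathcal M_x$ lie in $Y$.
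3. For every $y\in Y$, there are at least $e^k$ renamings $g$ with distinct images $gy$. Each has an isometry $T_g$ of $\mathbb R^d$ such that $g\mathcal M_x=\mathcal M_{T_gx}$ for all $x$ and $\|T_gx^0-x^0\|^2\le k\tau^2/2$.

Then $\Gamma^2\ge ck/(\rho\tau)^2$.

*Proof.* Fix the seed. Let the *cell* $\mathcal C_y$ be the set of $x$ on which the output is $y$ with probability at least $3/4$. By assumption 1, the $1/(5\Gamma)$-neighborhoods of the cells are disjoint. In particular, only countably many cells are nonempty.

We first show that the cells of rules in $Y$ are small. Equivariance gives $T_g\mathcal C_y=\mathcal C_{gy}$. The sets of this form supplied by assumption 3 are disjoint, so one has $\gamma(T_g\mathcal C_y)\le e^{-k}$. With $\gamma_g=N(T_gx^0,\tau^2I)$, Cauchy–Schwarz gives
$$\gamma(\mathcal C_y)=\gamma_g(T_g\mathcal C_y)\le\Big(\gamma(T_g\mathcal C_y)\,e^{\|T_gx^0-x^0\|^2/\tau^2}\Big)^{1/2}\le e^{-k/4}.$$

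Next, small cells have substantially larger neighborhoods. We have $(\log\Phi)'\ge c\sqrt k$ wherever $\Phi\le e^{-k/8}$. By Gaussian isoperimetry, the $1/(5\Gamma)$-neighborhood of $\mathcal C_y$, for $y\in Y$, thus has measure at least $(1+\chi)\gamma(\mathcal C_y)$, where $\chi=c\min(1,\sqrt k/(\Gamma\tau))$. Disjointness yields
$$\sum_y\gamma(\mathcal C_y)+\chi\sum_{y\in Y}\gamma(\mathcal C_y)\le1 .$$

Now average over the seed. Outside the cells, two runs disagree with probability at least $1/4$, so the first sum has mean at least $1-4\rho$. By accuracy and assumption 2, the second sum has mean at least $1-4\rho-0.1-4\delta/3\ge1/2$. Thus $\chi\le8\rho$, which proves the lemma for small $\rho$. ∎

*Proof of Theorem 3.2, part 2.* We may assume that the learner is equivariant. Number the decision states and the actions from $0$. We apply Lemma 5.1 to three families.

**Family 1: a cycle through all pairs ($A\ge3$).** For $x\in\mathbb R^{S'}$, let
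$$u_{s,a}=x_s+\frac aA,\qquad x_s^0=\frac s{S'A},\qquad\tau=\frac3{S'A},\qquad k=\log2 .$$
Let $Y$ contain every rule except the one that is uniform in all states. For every $x$, that rule has expected cosine $0$, while each state has an action with cosine at least $1/2$. So assumption 2 holds.

Consider the renamings that exchange consecutive states, together with one more that exchanges $(S'-1,a)$ and $(0,a+1\bmod A)$ for all $a$. The former exchange two coordinates of $x$. The latter acts by
$$(x_0,\,x_{S'-1})\mapsto(x_{S'-1}-1/A,\ x_0+1/A).$$
Each is an isometry that moves $x^0$ by squared distance $2/(S'A)^2\le k\tau^2/2$. A rule fixed by all of them is uniform in all states. So every $y\in Y$ is moved by one of them, and that renaming together with the identity verifies assumption 3.

The chain rule for KL divergence and Pinsker's inequality give assumption 1 with
$$\Gamma^2\le C\varepsilon^2\times\begin{cases}n&\text{for }n\text{ generative queries},\\ n/S'&\text{for }n\text{ episodes},\\ nA&\text{for }n\text{ parallel calls}.\end{cases}$$
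The episodic case uses the fact that each episode visits exactly one decision state, chosen uniformly and independently of the past.

Lemma 5.1 gives $\Gamma^2\ge cS^2A^2/\rho^2$. In units of $c/(\rho\varepsilon)^2$, this forces $S^2A^2$ generative queries, $S^3A^2$ episodes, or $S^2A$ parallel calls. The last amounts to $S^3A^2$ samples.

**Family 2: a chain inside each state ($A\ge C$).** For $x\in\mathbb R^{S'\times A}$, let
$$u_{s,a}=x_{s,a},\qquad x^0_{s,a}=\frac aA,\qquad\tau=\frac3A,\qquad k=\lceil S'/2\rceil\log2 .$$
Let $Y$ be the rules that are non-uniform in at least $\lceil S'/2\rceil$ states.

Let $\Delta_s$ be the cosine of action $0$ in state $s$ minus the average cosine in that state. It equals $1$ at $x^0$, and $\mathbb E|\Delta_s-1|\le4\pi\tau$. With probability at least $0.9$, the average of $|\Delta_s-1|$ over states is at most $40\pi\tau\le1/4$. A rule outside $Y$ then loses at least $1/2-1/4$ in expected cosine. So assumption 2 holds.

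Given $y\in Y$, choose $\lceil S'/2\rceil$ states where it is non-uniform. In each, choose a transposition of consecutive actions that changes $y$. The $e^k$ products of these transpositions give distinct rules. Each product permutes the coordinates of $x$ and moves $x^0$ by squared distance at most $2\lceil S'/2\rceil/A^2\le k\tau^2/2$. So assumption 3 holds.

For $n$ parallel calls, $\Gamma^2\le C\varepsilon^2n$. Lemma 5.1 gives $n\ge cSA^2/(\rho\varepsilon)^2$, which is $cS^2A^3/(\rho\varepsilon)^2$ samples. When $A<C$, this term is dominated by $S^3A^2$ and is not needed.

**Family 3: a chain of states ($A\ge2$).** For $x\in\mathbb R^{S'}$, let $u_{s,0}=x_s$ and $u_{s,a}=x_s+1/2$ for $a\ge1$. Take $x^0_s=s/S'$, $\tau=3/S'$ and $k=\log2$. Let $Y$ be the rules that are not the same in all states. Exchanges of consecutive states verify assumption 3.

At $x^0$, the average of $\cos(2\pi x_s)$ is $0$, and the average of its absolute value is at least $1/2$. With probability at least $0.9$, both averages move by at most $20\pi\tau\le1/8$. This gives assumption 2. The bounds on $\Gamma$ are those of Family 1, and Lemma 5.1 gives $\Gamma^2\ge cS^2/\rho^2$. This covers the remaining case $A=2$. ∎

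Family 3 never renames actions. So $\Omega(S^3/\rho^2\varepsilon^2)$ episodes are necessary even when only the states lack shared names. Theorem 4.5 matches this, up to logarithms, for constant $A$ and $H$.

## 6 Related work

Karbasi et al. (2023), concurrently with Eaton et al., studied replicable RL with a generative model. They proved a cubic lower bound for a restricted class of algorithms. With shared names, Hopkins et al. (2025) proved the upper bound $\tilde O(S^2A)$, a matching lower bound for parallel sampling, and an episodic lower bound of $\tilde\Omega(S^2)$. Their results show that exploration adds little to the cost of replicability. Theorem 3.2 shows that it adds a factor of $S$ once names are removed. The composition results of Banihashem et al. (2026) also improve on the union bound, for an ordered collection of problems.

The closest geometric work is by Braverman and Minzer (2020). They showed that a permutation-symmetric body tiling $\mathbb R^n$ by integer translations has optimal surface area $\Theta(n/\sqrt{\log n})$, compared with $\Theta(\sqrt n)$ without symmetry (Kindler et al., 2008). Two ideas used here appear in their work: symmetry constrains how nearby coordinates can be rounded, and one should seek an offset far from all coordinates. Their setting allows every permutation of the coordinates, which for $n=SA$ would suggest that rPVI is nearly optimal. Renamings preserve the grouping of actions into states, and Theorem 4.1 exploits this. The link between replicability and isoperimetry behind Lemma 5.1 was developed by Hopkins et al. (2024).

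The closest definition is the permutation-robust replicability of Aamand et al. (2025). They show that it costs nothing when testing symmetric properties of distributions. A tester's answer is unchanged by renaming, whereas a policy must move with the names.

Correlated sampling is a standard route to replicability (Bun et al., 2023). The Gaussian variable in Flag is the classical Hubbard–Stratonovich transform of a spin system. The variance comparison in Appendix A follows Newman (1980).

## 7 Conclusion & future work

A shared numbering of the environment reduces the sample complexity of replicable RL by polynomial factors. Without it, the three standard sampling models have three different optimal rates. It remains open whether the parallel rate can be reached in polynomial time, and what the exact dependence on the horizon is. Another question is the name-free cost of replicating an entire transition model, the strongest of the guarantees considered by Eaton et al.

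## Appendix A. Proof of Lemma 4.2

Fix the scale $i$ and write $L=L_i$.

### A.1 Correctness of the flags

Under $G$, the log-odds of $b_s=1$ given the other coordinates are $\beta(\sum_{t\ne s}K_{st}b_t+f_s)$. If $y_s\le\lambda$, then $f_s\le-2Z_s$, so the log-odds are at most $-\beta$. If $y_s\ge4\lambda$, they are at least $\beta$. Therefore
$$y_s\le\lambda\ \Rightarrow\ G(b_s=1)\le e^{-\beta},\qquad y_s\ge4\lambda\ \Rightarrow\ G(b_s=0)\le e^{-\beta}.\tag{4}$$

Relative to counting measure and the law of $\xi$, the density of $\mathcal P$ is proportional to
$$\exp\Big(\beta E(b)+\sqrt\beta\sum_sb_s\langle W,\psi_s\rangle-\frac\beta2\sum_{s,t}K_{st}b_sb_t\Big)=\prod_s\exp\Big(b_s\big[\sqrt\beta\langle W,\psi_s\rangle+\beta(f_s-\tfrac12)\big]\Big).$$
So the coordinates of $b$ are independent given $W$. It follows that $\hat b_s(W)$ is the best guess of $b_s$, even when the other coordinates are also revealed.

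With those coordinates revealed, guessing $b_s$ means distinguishing two standard Gaussian laws whose means are $\sqrt\beta$ apart. This can be done with error at most $e^{-\beta/8}=e^{-\Lambda}$, whatever the prior. Hence
$$\mathcal P\big(\hat b(W)\ne b\big)\le Se^{-\Lambda}.\tag{5}$$
Together, (4) and (5) prove part (a).

### A.2 Stability of the parameters

Except with negligible probability, every empirical mean is within $\alpha\sigma/2$ of its expectation. We condition on this event in every run. The variables $X_{s,a}$ remain independent.

Each $X_{s,a}$ is now the sum of $N(0,\sigma^2)$ and an independent variable $U$ supported in an interval of length $\sigma$. Its variance is at most $5\sigma^2/4$, and its density $p$ satisfies
$$-(\log p)''(x)=\frac1{\sigma^2}-\frac{\mathrm{Var}(U\mid X_{s,a}=x)}{\sigma^4}\ge\frac3{4\sigma^2}.$$
By concentration, any fixed 1-Lipschitz function of $X$ differs between two runs by at most $C\sigma\sqrt\Lambda$, except with negligible probability.

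Primes denote the second run. We also use an independent third run, denoted by double primes, which appears only in the analysis.

**Claim A.1.** There is $\kappa=C\eta\Lambda/L\le1/2$ such that, except with negligible probability over the data, for all $s$ and $j$,
$$\sum_t|K_{st}-K'_{st}|\le\kappa Z_s,\qquad|y_s(j)-y_s'(j)|\le C\big(\kappa+\eta\sqrt{\Lambda/Z_s}\big).$$

*Proof.* The bound $\kappa\le1/2$ follows from $\eta\le\Lambda^{-5}$ and $L^2>1/(64\Lambda)$.

As one value $X_{s,a}$ moves, its contribution changes in two coordinates of the profile at a time, each with slope $\pm D$. A squared difference of maxima is at most the sum of the squared differences. So $X_s\mapsto\varphi_s$ is $\sqrt2D$-Lipschitz, and $d_{st}=\|\varphi_s-\varphi_t\|$ is $2D$-Lipschitz in $X$. By concentration, $|d_{st}-d'_{st}|\le C\eta\sqrt\Lambda$ for all $s,t$.

If $d_{st}\le3L\sqrt\Lambda$, then $|\log K_{st}-\log K'_{st}|\le C\eta\Lambda/L$, so $|K_{st}-K'_{st}|\le C(\eta\Lambda/L)K_{st}$. Otherwise both distances exceed $2L\sqrt\Lambda$, and the mean value theorem gives $|K_{st}-K'_{st}|\le C(\eta\Lambda/L)e^{-2\Lambda}$. Summing over $t$ and using $Z_s\ge1$ proves the first inequality.

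Apply that inequality to the third run paired with each of the first two. It gives $Z_s''\ge Z_s/2$, $\|\nu_s-\nu_s''\|_1\le2\kappa$ and $\|\nu'_s-\nu_s''\|_1\le2\kappa$. Therefore
$$|\varphi^i_s(j)-\varphi_s^{\prime\,i}(j)|\le4\kappa+\Big|\sum_t\nu''_{st}\big(\varphi_t(j)-\varphi'_t(j)\big)\Big| .$$
Given the third run, the function $X\mapsto\sum_t\nu''_{st}\varphi_t(j)$ has Lipschitz constant at most $D\|\nu_s''\|_2\le D/\sqrt{Z''_s}$. So the last term is at most $C\eta\sqrt{\Lambda/Z_s}$.

For $i\ge1$, the same bound holds at scale $i-1$, where $\kappa$ is smaller and $Z_s$ is larger. Adding the two bounds proves the second inequality. ∎

### A.3 Stability of the spin system

Fix data satisfying Claim A.1, and let $\Delta=E'-E$. We have
$$|f_s-f_s'|\le\tfrac2\lambda\big(2|Z_s-Z_s'|+Z_s|y_s-y_s'|\big).$$
So, for all $j$ and $\theta$, flipping $b_s$ changes $\Delta$ by at most
$$v_s:=\frac C\lambda\Big(\kappa Z_s+\eta\sqrt{\Lambda Z_s}\Big),\qquad\text{where}\qquad\frac{v_s^2}{Z_s}\le C\Lambda^4\eta^2\Big(\frac S{L^2}+1\Big).\tag{6}$$

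For $u\in[0,1]$, let $G_u\propto e^{\beta(E+u\Delta)}$, and let $Z_s(u)=(1-u)Z_s+uZ_s'\ge Z_s/2$. Differentiating gives $\partial_uG_u(b)=\beta G_u(b)(\Delta(b)-\mathbb E_u\Delta)$. Hence
$$\mathrm{TV}(G,G')^2\le\beta^2\int_0^1\mathrm{Var}_u(\Delta)\,du .\tag{7}$$

Every $G_u$ has nonnegative couplings, so the FKG inequality applies. In particular, $c_{st}=\mathrm{Cov}_u(b_s,b_t)\ge0$. With $F=\sum_sv_sb_s$, both $F+\Delta$ and $F-\Delta$ are increasing. Their covariance is nonnegative, which says that $\mathrm{Var}_u(\Delta)\le\mathrm{Var}_u(F)$. By the arithmetic–geometric mean inequality,
$$\mathrm{Var}_u(\Delta)\le\sum_{s,t}c_{st}v_sv_t\le\sum_s\frac{v_s^2}{Z_s(u)}\sum_tc_{st}Z_t(u).$$

The inner sum is a derivative in the shared threshold:
$$\sum_tc_{st}Z_t(u)=-\frac\lambda{2\beta}\,\partial_\theta\,\mathbb E_ub_s .$$
Its average over $\theta\in[2\lambda,3\lambda]$ is therefore at most $1/(2\beta)$ times the value of $\mathbb E_ub_s$ at $\theta=2\lambda$. If $y_s$ and $y_s'$ are both at most $\lambda$, the argument for (4) applies to $G_u$ and bounds this value by $e^{-\beta}$. By (3), its average over $j$ is thus at most $3L^2/(4A)+e^{-\beta}\le L^2/A$.

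Combining this with (6) and (7), and using $L^2\le A$, we obtain
$$\mathbb E_{j,\theta}\,\mathrm{TV}(G,G')^2\le C\beta\Lambda^4\eta^2\Big(\frac S{L^2}+1\Big)\frac{SL^2}A\le C\Lambda^5\eta^2\Big(\frac{S^2}A+S\Big)=C\rho^2\Lambda^{-5}.\tag{8}$$

### A.4 Replicability of the flags

Give the third run the same $j$ and $\theta$. Replace the law of $b$ by $G''$ in both $\mathcal P$ and $\mathcal P'$. Two Gaussian shifts are no further apart in total variation than the distance between their means, so
$$\mathrm{TV}(\mathcal P,\mathcal P')\le\mathrm{TV}(G,G'')+\mathrm{TV}(G',G'')+\sqrt\beta\;\mathbb E_{b\sim G''}\Big\|\sum_sb_s(\psi_s-\psi_s')\Big\| .$$

The vectors $\psi_s-\psi_s'$ have mean zero, and they are independent of one another and of $b\sim G''$. They satisfy
$$\mathbb E\|\psi_s-\psi_s'\|^2\le\frac{\mathbb E\|\varphi_s-\varphi_s'\|^2}{L^2}\le\frac{5A\eta^2}{L^2}.$$
By (3) and (4), $\Pr[b_s=1]\le L^2/A$. The squared norm of the sum therefore has mean at most $5S\eta^2$. Together with (8), this gives
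$$\mathbb E\,\mathrm{TV}(\mathcal P,\mathcal P')=O(\rho\Lambda^{-5/2}).$$

Finally, fix the data, $j$ and $\theta$. The two runs draw different values of $W$ with probability at most $2\,\mathrm{TV}(\mathcal P,\mathcal P')$. Applying (5) to each run shows that their decoders nearly agree:
$$\mathcal P\big(\hat b(W)\ne\hat b'(W)\big)\le\mathcal P\big(\hat b(W)\ne b\big)+\mathcal P\big(\hat b'(W)\ne b\big)\le2Se^{-\Lambda}+\mathrm{TV}(\mathcal P,\mathcal P').$$
So the flags differ with probability at most $3\,\mathrm{TV}(\mathcal P,\mathcal P')+2Se^{-\Lambda}$. Taking expectations and restoring the negligible events proves part (b). ∎
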